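# Sharp Exclusion Thresholds for Bi-Virus Epidemics with Homogeneous Non-Linear Rates on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two competing SIS epidemics on overlaid connected undirected graphs. Each neighbor contributes a concave function of its infection level to the infection rate of a node, recovery is a convex function of the node's own infection level, and these functions are the same at all nodes. A theorem of Doshi, Mallick and Eun asserts that a virus which can invade its rival drives that rival out whenever the rival's invasion number is at most 1. We show that this is false, even on unweighted graphs, and we find the constant that must replace 1. An endemic virus always excludes a rival whose invasion number is at most $3/4$, and no larger constant works. If the endemic virus has linear recovery, the optimal constant is an explicit algebraic number $R_*\approx0.989$. If saturation acts on a node's total exposure rather than on each contact, no positive constant works.

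## I. Introduction and overview

For a single *Susceptible-Infected-Susceptible* (SIS) epidemic on a graph, a virus that cannot grow from a small seed dies out from every initial state [2]. The bi-virus model, in which two epidemics compete for the same nodes over different edge sets, has a natural counterpart of this test. One lets Virus 1 settle at its endemic state and computes the reproduction number $\mathcal R_2$ of Virus 2 among the remaining susceptibles. A small seed of Virus 2 disappears if this *invasion number* is below 1. The test underlies the phase diagram of Sahneh and Scoglio [3], and it has been used to allocate resources against an unwanted epidemic [4].

An unwanted epidemic, however, may already be widespread. We ask how small its invasion number must be to guarantee extinction from every initial state in which Virus 1 is present.

***Limitations of existing works.*** The global conditions of [5], [6] require that Virus 2 be unable to survive alone, or compare the extreme degrees of the two graphs. Doshi, Mallick and Eun [1] showed that the model with concave infection and convex recovery rates is a monotone dynamical system. Their Theorem V.3 states that $\mathcal R_2\le1$ suffices for extinction, provided that Virus 1 can invade Virus 2.

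With *asymmetric* linear rates, both single-virus states can be stable [7], [8]. Anderson and Ye [9] also give a four-node example in which one stable single-virus state is accompanied by a stable coexistence state. Coexistence below the invasion threshold occurs in other competition models as well [11], [12]. These works leave open the setting that [1] uses for its examples and simulations: undirected graphs with the same non-linear rates at every node. To our knowledge, neither a counterexample nor a uniform bound on the error of the invasion test was known there.

***Our contributions.*** We determine the largest constant $R$ such that, on every pair of connected undirected graphs, $\mathcal R_2\le R$ forces an endemic Virus 1 to exclude Virus 2.

**Table I.** Optimal constants for rates that are the same at all nodes.

| Infection rate of Virus 1 | Recovery rate of Virus 1 | Optimal constant |
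|---|---|---|
| $\sum_j a_{ij}g(x_j)$, $g$ concave | linear | $R_*\approx0.989$ |
| $\sum_j a_{ij}g(x_j)$, $g$ concave | convex | $3/4$ |
| $\beta\,\Gamma(\sum_j a_{ij}x_j)$, $\Gamma$ concave | linear | $0$ |

All three classes satisfy assumptions (A1)–(A5) of [1], so Theorem V.3 of [1] fails in each. It even fails for the logarithmic infection and polynomial recovery rates proposed there, once the degree of the polynomial is large. In the first two classes the theorem becomes true at the cost of a constant factor, which depends on neither the graphs nor the strength of the non-linearity.

We use the monotone framework of [1]. The idea of testing both equilibrium equations against non-linear functions, so that symmetric edge terms cancel, comes from the work of He and Ni [13] on Lotka–Volterra competition; see also [14] for patch models. The test functions that give the sharp constants, and the matching constructions, are new.

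***Structure of the paper.*** Section II sets up the model, Section III states the results, and Section IV relates them to earlier criteria. Section V concludes. Complete proofs are in Appendices A–D.

## II. Preliminaries

### A. Basic Notations

Inequalities between vectors are entrywise, and $\mathbf x\ll\mathbf y$ means that all of them are strict. We write $\mathbf S_{\mathbf x}\triangleq\operatorname{diag}(\mathbf 1-\mathbf x)$ and $v_+\triangleq\max\{v,0\}$. The Perron–Frobenius (PF) eigenvalue of a non-negative matrix $\mathbf M$ is $\lambda(\mathbf M)$.

### B. Bi-Virus Model with Homogeneous Non-linear Rates

Let $x_i$ and $y_i$ be the infection levels of the two viruses at node $i\in\{1,\dots,N\}$. On the state space $D\triangleq\{(\mathbf x,\mathbf y)\ge\mathbf 0:\mathbf x+\mathbf y\le\mathbf 1\}$, consider

$$
\begin{aligned}
\dot x_i&=(1-x_i-y_i)\sum_j a_{ij}\,g(x_j)-r(x_i),\\
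\dot y_i&=(1-x_i-y_i)\sum_j b_{ij}\,h(y_j)-s(y_i).
\end{aligned}\tag{1}
$$

We call the first term of each equation the *inflow*. Throughout, we assume the following.

- **(H1)** $\mathbf A=[a_{ij}]$ and $\mathbf B=[b_{ij}]$ are symmetric, non-negative and irreducible.
- **(H2)** $g,h,r,s$ are $C^2$ on $[0,1]$, vanish at $0$, and have positive derivatives.
- **(H3)** $g,h$ are concave and $r,s$ are convex.

The effective strengths of the viruses are $\tau_1\triangleq g'(0)/r'(0)$ and $\tau_2\triangleq h'(0)/s'(0)$.

For the last row of Table I, we replace the first equation of (1) by

$$
\dot x_i=(1-x_i-y_i)\,\beta\,\Gamma\Big(\sum_j a_{ij}x_j\Big)-x_i.\tag{2}
$$

Here $\beta>0$, and $\Gamma$ is concave and $C^2$ on $[0,\infty)$ with $\Gamma(0)=0$ and $\Gamma'>0$. In this *aggregate model*, $\tau_1\triangleq\beta\,\Gamma'(0)$.

### C. Monotonicity and Invasion Numbers

Write $(\mathbf x,\mathbf y)\le_K(\mathbf x',\mathbf y')$ if $\mathbf x\le\mathbf x'$ and $\mathbf y\ge\mathbf y'$. We use three standard facts, valid for both models.

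- **(F1)** The set $D$ is positively invariant, and the system is cooperative for $\le_K$ [1, Proposition V.1]. Hence the flow preserves $\le_K$ and Kamke's comparison principle applies. If the vector field is $\ge_K\mathbf 0$ or $\le_K\mathbf 0$ at a point, the trajectory from that point is monotone and converges to an equilibrium [15, Proposition 3.2.1].
- **(F2)** When $\mathbf y=\mathbf 0$, all non-zero trajectories converge to one point $\mathbf x^*$. It satisfies $\mathbf 0\ll\mathbf x^*\ll\mathbf 1$ if $\tau_1\lambda(\mathbf A)>1$, and it is $\mathbf 0$ otherwise [1, Theorem IV.4], [16]. In particular, any point at which the single-virus vector field is non-negative lies below $\mathbf x^*$. We define $\mathbf y^*$ in the same way.
- **(F3)** For $t>0$ we have $\mathbf x(t)+\mathbf y(t)\ll\mathbf 1$, because $1-x_i-y_i$ has positive derivative wherever it vanishes. By irreducibility, a virus that is present at time $0$ is then positive at every node for $t>0$.

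Let $B_x\triangleq\{(\mathbf x,\mathbf y)\in D:\mathbf x\ne\mathbf 0\}$. A *coexistence equilibrium* is one at which both viruses are present. By (F3), it lies in the interior of $D$. The invasion numbers are

$$
\mathcal R_1\triangleq\tau_1\lambda(\mathbf S_{\mathbf y^*}\mathbf A),\qquad
\mathcal R_2\triangleq\tau_2\lambda(\mathbf S_{\mathbf x^*}\mathbf B).
$$

In this notation, [1, Theorem V.3] claims that $(\mathbf x^*,\mathbf 0)$ attracts all of $B_x$ whenever $\mathcal R_1>1\ge\mathcal R_2$.

## III. Main results

Let $\theta_*\approx0.5536$ be the unique positive root of $9\theta^4+12\theta^3+30\theta^2+92\theta-63$, and set

$$
R_*\triangleq\frac{2(3\theta_*-1)}{\theta_*(1+\theta_*)^2}\approx0.989.\tag{3}
$$

### A. Global Convergence

**Theorem III.1 (Convergence to the single-virus equilibrium).** *Consider (1) under (H1)–(H3), with $\tau_1\lambda(\mathbf A)>1$. Every trajectory starting in $B_x$ converges to $(\mathbf x^*,\mathbf 0)$ if one of the following holds:*

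- *(i) $\mathcal R_2\le3/4$;*
- *(ii) $r$ is linear and $\mathcal R_2\le R_*$;*
- *(iii) $r$ is linear, $v/g(v)$ is concave on $(0,1]$, and $\mathcal R_2<1$.*

*Sketch of the proof.* By monotonicity, it is enough to rule out coexistence equilibria. Virus 2 can survive below its invasion threshold only if it raises the susceptible fraction at some nodes. It does so by displacing Virus 1 from other nodes, where the susceptible fraction falls. The symmetry of $\mathbf B$ gives one inequality between these gains and losses, and the symmetry of $\mathbf A$ gives a family of further inequalities. We select a member of the family so that the two inequalities contradict each other when added node by node. See Appendix C. ∎

### B. Optimality of the Constants

**Definition III.2.** A system has *subthreshold coexistence at level* $R\in(0,1)$ if:

- $\mathcal R_1>1$ and $\mathcal R_2=R$;
- it has a coexistence equilibrium; and
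- from a non-empty open set of initial states, every $x_i(t)$ and $y_i(t)$ has a positive lower limit as $t\to\infty$.

Any such system is a counterexample to [1, Theorem V.3].

**Theorem III.3 (Sharpness).** *There are systems (1) satisfying (H1)–(H3), on simple unweighted graphs and with linear rates for Virus 2, that have subthreshold coexistence*

- *(i) at any prescribed level $R\in(3/4,1)$, with $g$ linear;*
- *(ii) at any prescribed level $R\in(R_*,1)$, with $r$ linear.*

*Sketch of the proof of (i).* Virus 1 spreads on a large star, and its recovery rate steepens above infection level $1/2$. Alone, it holds almost all of the hub and half of each leaf. The steep recovery allows an established Virus 2 to take half of the hub, and Virus 1 then falls to $1/3$ on the leaves. Their susceptible fraction rises from $1/2$ to nearly $2/3$, and the ratio of these two numbers is $3/4$. See Appendix D. ∎

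The same graphs give counterexamples with the rate functions suggested in [1, Section III].

**Proposition III.4.** *Let $g(v)=\ln(1+v)$ and $r(v)=(1+v)^k-1$. For every sufficiently large $k$, there are connected simple graphs and linear rates for Virus 2 such that (1) has subthreshold coexistence at some level.*

Finally, the additive form of the infection rate in (1) cannot be dropped from Theorem III.1.

**Theorem III.5 (Aggregate saturation).** *Fix $\Gamma$ as in (2) with $\Gamma(v)/v\to0$ as $v\to\infty$. For every $R\in(0,1)$, there are $\beta>0$, connected simple graphs, and linear rates for Virus 2 such that the aggregate model has subthreshold coexistence at level $R$.*

## IV. Discussion and Comparison to Literature

Fix an endemic Virus 1 in (1), and vary $\tau_2$ by scaling $h$. The boundary drawn in [1], [3] is $\tau_2^{\rm inv}=1/\lambda(\mathbf S_{\mathbf x^*}\mathbf B)$. Above it, Virus 2 persists whenever it is present, by Lemma A.2 with the viruses exchanged. At or below $\frac34\tau_2^{\rm inv}$, it dies out whenever Virus 1 is present. So among initial states containing both viruses, its fate can depend on the state only when

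$$
\tfrac34\,\tau_2^{\rm inv}<\tau_2\le\tau_2^{\rm inv}.
$$

A control policy based on the invasion test therefore needs a safety margin of $25\%$ in the worst case, and of about $1.1\%$ if Virus 1 has linear recovery.

***Comparison to existing literature.*** The proof of [1, Theorem V.3] follows a monotone trajectory that leaves $(\mathbf 0,\mathbf y^*)$, and identifies its limit with $(\mathbf x^*,\mathbf 0)$ because the latter is locally stable. In our examples the trajectory stops earlier, at a coexistence equilibrium.

Theorem III.1(iii) shows that Cases 1 and 2 of the simulations in [1] cannot display this failure when $\mathcal R_2<1$. It covers linear $g$, and it covers $g(v)=\ln(1+\alpha v)$ because

$$
\frac{\alpha v}{\ln(1+\alpha v)}=\int_0^1(1+\alpha v)^u\,du
$$

is concave. For linear $g$, part (iii) is an epidemic analogue of the exclusion results in [13], [14], and we include it for comparison. Case 3 of [1] is covered by part (i).

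The condition of [5] is $\tau_2\lambda(\mathbf B)\le1$. It implies $\mathcal R_2\le3/4$ whenever $\min_i x_i^*\ge1/4$, whereas our condition allows $\tau_2\lambda(\mathbf B)$ to be arbitrarily large. Non-linear recovery also arises from the feedback controllers of Gracy, Ye and Anderson [10], who analyze local stability of the single-virus states. Theorem III.1(i) gives a global guarantee for their model when the rates satisfy (H1)–(H3).

## V. Concluding Remarks

For homogeneous additive rates on undirected graphs, the invasion number decides global exclusion up to a factor of exactly $3/4$, or exactly $R_*$ under linear recovery. These are worst cases over classes of rates. We have not determined the best constant for each fixed pair $(g,r)$; in particular, Proposition III.4 says nothing about $k=2$. Nor do our results address the number of coexistence equilibria when both invasion numbers exceed 1.

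## Appendix A. Invasion and Persistence

Both lemmas in this appendix hold for (1) and for the aggregate model.

**Lemma A.1.** *If $\mathbf x^*\gg\mathbf 0$ and $\mathcal R_2<1$, then $\mathcal R_1>1$.*

*Proof.* If $\mathbf y^*=\mathbf 0$, this is (F2). Otherwise, put $P_i=1/(1-x_i^*)$ and $Q_i=1/(1-y_i^*)$, and suppose that $\mathcal R_1\le1$.

Concavity of infection and convexity of recovery give $\tau_1(\mathbf A\mathbf x^*)_i\ge P_ix_i^*$. The symmetric non-negative matrix $\tau_1\mathbf S_{\mathbf y^*}^{1/2}\mathbf A\mathbf S_{\mathbf y^*}^{1/2}$ has operator norm $\mathcal R_1$. Applying it to $\mathbf S_{\mathbf y^*}^{-1/2}\mathbf x^*$, and arguing likewise for Virus 2, we obtain

$$
\sum_i\frac{P_i^2(x_i^*)^2}{Q_i}\le\sum_iQ_i(x_i^*)^2,\qquad
\sum_i\frac{Q_i^2(y_i^*)^2}{P_i}<\sum_iP_i(y_i^*)^2.
$$

Adding these gives

$$
\sum_i(P_i^2-Q_i^2)\left(\frac{(x_i^*)^2}{Q_i}-\frac{(y_i^*)^2}{P_i}\right)<0.
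$$

This is impossible, since both factors have the sign of $x_i^*-y_i^*$. ∎

The next lemma is a version of the sandwich argument in [1].

**Lemma A.2.** *Let $\mathcal R_1>1$. For each trajectory starting in $B_x$, there is an equilibrium $(\hat{\mathbf x},\hat{\mathbf y})$ with $\hat{\mathbf x}\gg\mathbf 0$ such that $\liminf\mathbf x(t)\ge\hat{\mathbf x}$ and $\limsup\mathbf y(t)\le\hat{\mathbf y}$.*

*Proof.* Let $(\mathbf 0,\bar{\mathbf y}(t))$ be the trajectory from $(\mathbf 0,\mathbf 1)$. Then $\bar{\mathbf y}(t)$ decreases to $\mathbf y^*$, and $\mathbf y(t)\le\bar{\mathbf y}(t)$. Choose $T>0$ with $\tau_1\lambda(\mathbf S_{\bar{\mathbf y}(T)}\mathbf A)>1$, and let $\mathbf u\gg\mathbf 0$ be the corresponding PF eigenvector.

For small $\eta>0$, (F3) shows that $(\eta\mathbf u,\bar{\mathbf y}(T))$ lies in $D$ and is $\le_K(\mathbf x(T),\mathbf y(T))$. At this point $\dot{\mathbf x}\gg\mathbf 0$ by linearization in $\eta$, and $\dot{\mathbf y}\le\dot{\bar{\mathbf y}}(T)\le\mathbf 0$. By (F1), its trajectory increases in $\le_K$ to an equilibrium. Order preservation gives the stated bounds. ∎

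## Appendix B. The Constant $R_*$

The following function governs both the convergence proof and the construction under linear recovery:

$$
\Theta(\rho,\theta)\triangleq\frac{\rho^2\,\theta\,(1-\theta)^2\,(R_*-\rho)}{(1-\rho\theta)^2}.
$$

**Lemma B.1.** *We have $0.0109<1-R_*<0.0111$. The maximum of $\Theta$ on $[0,R_*]\times[0,1]$ equals $4R_*(1-R_*)$ and is attained in the interior.*

*Proof.* The quartic equation for $\theta_*$ can be written as $(3\theta-1)^2(1+\theta)^2=32(2-3\theta-\theta^2)$. Together with (3), this gives

$$
1-R_*=\frac{(1-\theta_*)(2-3\theta_*-\theta_*^2)}{\theta_*(1+\theta_*)^2}
=\frac{(1-\theta_*)(3\theta_*-1)^2}{32\,\theta_*}.\tag{4}
$$

The quartic changes sign on $(0.553,0.554)$, and the numerical bounds follow from (4).

The function $\Theta$ is continuous on the rectangle, positive inside it and zero on its boundary. At an interior maximum, logarithmic differentiation gives

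$$
\frac2{1-\rho\theta}=\frac{1+\theta}{1-\theta}=\frac{\rho}{R_*-\rho}.
$$

Hence $\rho=R_*(1+\theta)/2$ and $R_*\theta(1+\theta)^2-6\theta+2=0$. This cubic is convex on $[0,1]$, positive at $0$ and negative at $1$. It therefore has exactly one root there, which is $\theta_*$ by (3). The maximum value is $R_*^3\theta_*(1-\theta_*)(1+\theta_*)^4/32$, and this equals $4R_*(1-R_*)$ by (3) and (4). ∎

## Appendix C. Proof of the Convergence Theorem

### A. Reduction to Equilibria

Replace $h(v)$ by $h'(0)v$ and $s(v)$ by $s'(0)v$. This leaves $\mathbf x^*$ and $\mathcal R_2$ unchanged. By (H3) and (F1), it can only decrease $\mathbf x(t)$ and increase $\mathbf y(t)$. Since $\limsup\mathbf x(t)\le\mathbf x^*$ always holds, it suffices to prove Theorem III.1 when Virus 2 has linear rates.

In that case, Lemmas A.1 and A.2 provide an equilibrium $(\hat{\mathbf x},\hat{\mathbf y})$ with $\hat{\mathbf x}\gg\mathbf 0$ that bounds the trajectory. If $\hat{\mathbf y}=\mathbf 0$, then $\hat{\mathbf x}=\mathbf x^*$ and we are done. So we assume that a coexistence equilibrium $(\mathbf x,\mathbf y)$ exists, and we derive a contradiction.

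Write $X_i=x_i^*$ and $\sigma_i=1-x_i-y_i$. By (F2), $\mathbf x\le\mathbf x^*$. Therefore

$$
\frac{r(x_i)}{1-x_i}<\frac{r(x_i)}{\sigma_i}=\sum_ja_{ij}g(x_j)\le\sum_ja_{ij}g(X_j)=\frac{r(X_i)}{1-X_i},\tag{5}
$$

so $x_i<X_i$ for every $i$. Define

$$
\theta_i=\frac{x_i}{X_i},\qquad
\rho_i=\frac{1-X_i}{\sigma_i},\qquad
w_i=\frac{g(x_i)}{g(X_i)},\qquad
z_i=\rho_i\frac{r(x_i)}{r(X_i)}.
$$

We drop the index when working at a single node. With $\Delta=X-x=X(1-\theta)$, assumption (H3) and the definition of $\rho$ give

$$
\frac{r(x)}{r(X)}\le\theta\le w<1,\qquad 0<z\le\rho\theta,\qquad
y=\Delta+(1-X)\frac{\rho-1}{\rho}.\tag{6}
$$

### B. Two Inequalities from Symmetry

Fix $R$ with $\mathcal R_2\le R<1$, and let $f(\rho)=\min\{\rho,R\}\,(\rho-R)$.

**Lemma C.1.** $\displaystyle\sum_i\frac{y_i^2f(\rho_i)}{1-X_i}\le0.$

*Proof.* The matrix $\mathbf M=\tau_2\mathbf S_{\mathbf x^*}^{1/2}\mathbf B\mathbf S_{\mathbf x^*}^{1/2}$ is symmetric and non-negative, and $\lambda(\mathbf M)\le R$. Put $\mathbf u=\mathbf S_{\mathbf x^*}^{-1/2}\mathbf y$. The equilibrium equation of Virus 2 reads $(\mathbf M\mathbf u)_i=\rho_iu_i$.

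With $v_i=\min\{\rho_i,R\}\,u_i$, the sum in the lemma is $\mathbf v^T(\mathbf M-R\mathbf I)\mathbf u$. Multiplied by $R$, it equals

$$
\mathbf v^T(\mathbf M-R\mathbf I)\mathbf v+(R\mathbf u-\mathbf v)^T(\mathbf M-R\mathbf I)\mathbf v.
$$

The first term is non-positive. The vector $R\mathbf u-\mathbf v$ is non-negative and is supported where $\rho_i<R$. At those nodes, $(\mathbf M\mathbf v)_i\le R(\mathbf M\mathbf u)_i=Rv_i$. So the second term is non-positive too. ∎

**Lemma C.2.** *Let $W:(0,1)\to[0,\infty)$ be non-increasing. There are numbers $E_i$ such that*

$$
\sum_i\frac{g(X_i)r(X_i)}{1-X_i}E_i=0,\qquad E_i\ge W(w_i)(w_i-z_i).
$$

*If $z_i<w_i$, then also $E_i\ge\psi(z_i)(w_i-z_i)$ for every convex non-increasing function $\psi\le W$ on $(0,1)$.*

*Proof.* Put $m_{ij}=a_{ij}g(X_i)g(X_j)$ and $\pi_i=g(X_i)r(X_i)/(1-X_i)$. By (5), $\sum_jm_{ij}=\pi_i$ and $\sum_jm_{ij}w_j=\pi_iz_i$. Thus $z_i$ is an average of the $w_j$. Define

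$$
E_i=\frac1{\pi_i}\sum_jm_{ij}\,W(\min\{w_i,w_j\})\,(w_i-w_j).
$$

The summand is antisymmetric in $i$ and $j$, so $\sum_i\pi_iE_i=0$. For all $v\in(0,1)$,

$$
W(\min\{w_i,v\})(w_i-v)\ge W(w_i)(w_i-v)+\big(\psi(v)-W(w_i)\big)_+(w_i-v)_+.
$$

The right side is convex in $v$, because a product of non-negative, non-increasing convex functions is convex. By Jensen's inequality, $E_i$ is at least its value at $v=z_i$. This gives the last claim, and the choice $\psi=0$ gives $E_i\ge W(w_i)(w_i-z_i)$. ∎

**Lemma C.3.** *No non-increasing $W:(0,1)\to[0,\infty)$ has both of the following properties.*

**(P1)** *At every node with $z>w$,*

$$
g(X)r(X)(z-w)W(w)<R(\rho-R)y^2.
$$

**(P2)** *At every node with $\rho<R$, some convex non-increasing $\psi\le W$ satisfies*

$$
\psi(z)\ge\gamma\triangleq\frac{y^2\rho(R-\rho)}{g(X)r(X)(w-z)}.
$$

*Proof.* Suppose that $W$ has both, and put $T_i=y_i^2f(\rho_i)+g(X_i)r(X_i)E_i$. Lemmas C.1 and C.2 give $\sum_iT_i/(1-X_i)\le0$. There are three kinds of nodes.

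- If $z>w$, then $\rho>1$ by (6), and (P1) gives $T>0$.
- If $z\le w$ and $\rho\ge R$, both terms of $T$ are non-negative, and $T>0$ when $\rho>R$.
- If $\rho<R$, then $z<w$ by (6), and (P2) gives $T\ge0$.

At a node minimizing $w_i$ we have $z_i\ge w_i$, so $\rho_i\ge1$ and $T_i>0$. This is a contradiction. ∎

It remains to exhibit such a $W$ in each case of the theorem. We use two consequences of (6). At a node with $z>w$,

$$
g(X)r(X)(z-w)W(w)\le(\rho-1)\,g(X)\,r(x)\,W(\theta).\tag{7}
$$

At a node with $\rho<R$, we have $w-z\ge\theta(1-\rho)$ and $R-\rho\le R(1-\rho)$, so

$$
y\le\Delta,\qquad\gamma\le\frac{R\rho y^2}{\theta\,g(X)r(X)}.\tag{8}
$$

### C. The Test Function for Parts (i) and (ii)

Take $R=3/4$ in part (i) and $R=R_*$ in part (ii). Put $\epsilon=1-R$ and

$$
W(v)=\frac{R(1-v)}{r(v)}\ \inf_{0<\xi\le1}\frac{4\epsilon(1-\xi)+(1-v)\xi}{g(\xi)}.\tag{9}
$$

This function is non-negative and non-increasing.

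To check (P1), let $z>w$ and write $y=\Delta+e$, where $e=(1-X)(\rho-1)/\rho>0$. Take $\xi=X$ in (9), and use $r(x)=r(X\theta)\le Xr(\theta)$. The right side of (7) is then at most

$$
R(\rho-1)\Delta\big[4\epsilon(1-X)+\Delta\big]=R\big[4\epsilon\rho\Delta e+(\rho-1)\Delta^2\big].
$$

On the other hand, $y^2\ge4\Delta e$ and $4\epsilon\le2$, so

$$
\begin{aligned}
(\rho-R)y^2&=(\rho-1)y^2+\epsilon y^2\\
&>(\rho-1)(\Delta^2+2\Delta e)+4\epsilon\Delta e\\
&\ge(\rho-1)\Delta^2+4\epsilon\rho\Delta e.
\end{aligned}
$$

This proves (P1) in both cases. For (P2), fix a node with $\rho<R$.

**Proof of Theorem III.1(i).** Here $4\epsilon=1$, so the numerator inside the infimum in (9) is at least $1-v$. Also $g(\xi)\le g(1)\le g(X)/X$, and $r(v)\le v\,r(X)/X$ for $v\le X$. Consequently, for all $v\in(0,1)$,

$$
W(v)\ge\psi(v)\triangleq\frac{R\,(X-v)_+^2\,(1-v)^2}{g(X)r(X)\,v}.
$$

The function $\psi$ is convex and non-increasing. Put $\zeta=\rho\theta\ge z$. Since $1-\rho>1/4\ge\zeta(1-\zeta)$, (6) gives

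$$
0<\rho y=X(1-\zeta)-(1-\rho)\le(X-\zeta)(1-\zeta).
$$

By (8),

$$
\gamma\le\frac{R(\rho y)^2}{\zeta\,g(X)r(X)}\le\psi(\zeta)\le\psi(z).
$$

Thus (P2) holds, contradicting Lemma C.3. ∎

**Proof of Theorem III.1(ii).** Dividing $g$ and $r$ by the same constant does not change the equilibria. So we may take $r(v)=v$, and then $z=\rho\theta$.

*Step 1: an affine bound on $g$.* Let

$$
k_0=g(X)\frac{w-\theta}{1-\theta}\ge0,\qquad k_1=\frac{g(x)}x=\frac{w\,g(X)}{\theta X}.
$$

The line through $(x,g(x))$ and $(X,g(X))$ is $\xi\mapsto k_0(1-\xi/x)+k_1\xi$. By concavity, it lies above $g$ for $\xi\le x$. For $\xi\ge x$ we have $g(\xi)\le k_1\xi$. Hence $g(\xi)\le k_0(1-\xi)+k_1\xi$ on $[0,1]$. By (9), we have $\psi\le W$ provided that, for all $v\in(0,1)$,

$$
k_0\psi(v)\le4R\epsilon\,\frac{1-v}v,\qquad k_1\psi(v)\le R\,\frac{(1-v)^2}v.\tag{10}
$$

*Step 2: bounds on $\gamma$.* Put $p=1-z$ and $u=(1-\rho)/p$. Then $\epsilon<u<1$, $\rho(1-\theta)=(1-u)p$, and $R-\rho=up-\epsilon$. Since $z<\theta\le w<1$,

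$$
\frac{w-\theta}{w-z}\le\frac{1-\theta}{p},\qquad\frac w{w-z}\le\frac1{1-\rho}.
$$

Using these and $y\le X(1-\theta)$ in the definition of $\gamma$, we get

$$
k_0\gamma\le\frac{(1-\theta)^2\rho(R-\rho)}p\le\frac{p^2u(1-u)^2}{1-up},\tag{11}
$$

$$
k_1\gamma\le\frac{(1-\theta)^2\rho(R-\rho)}{\theta(1-\rho)}
\le\frac{p^2}{z}(1-u)^2\Big(1-\frac\epsilon u\Big)\le0.734\,\frac{p^2}z.\tag{12}
$$

The last step uses the AM–GM inequality twice, and $\epsilon>0.0109$:

$$
(1-u)^2\Big(1-\frac\epsilon u\Big)\le\Big(1-\frac{2u+\epsilon/u}3\Big)^3\le\Big(1-\tfrac23\sqrt{2\epsilon}\Big)^3<0.902^3<0.734.
$$

*Step 3: choice of $\psi$.* Let $\mu=\max\{p,1/3\}$ and

$$
\psi(v)=\gamma\,\frac{1-v-\mu p}{(1-\mu)p}.
$$

This function is affine and decreasing, and $\psi(z)=\gamma$. For $c,v\in(0,1)$, we have the elementary inequalities

$$
v(1-v-c)\le(1-\sqrt c)^2(1-v),\qquad v(1-v-c)\le\frac{(1-c)^2}{4c}(1-v)^2.
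$$

The first is equivalent to $(1-v)+c/(1-v)\ge2\sqrt c$. The second is $4ab\le(a+b)^2$ with $a=cv$ and $b=1-v-c$. Taking $c=\mu p$ reduces (10) to

$$
I_0\triangleq k_0\gamma\,\frac{(1-\sqrt{\mu p})^2}{(1-\mu)p}\le4R\epsilon,\qquad
I_1\triangleq k_1\gamma\,\frac{(1-\mu p)^2}{4\mu(1-\mu)p^2}\le R.
$$

*Step 4: the case $p\ge1/3$.* Here $\mu=p$. The first bound in (11) and Lemma B.1 give

$$
I_0=k_0\gamma\,z/p\le\Theta(\rho,\theta)\le4R\epsilon.
$$

By (12),

$$
I_1\le0.734\,\frac{(1+p)^2}{4p}\le0.734\cdot\frac43<R.
$$

*Step 5: the case $p<1/3$.* Here $\mu=1/3$. By (12),

$$
I_1\le0.734\,\frac{(3-p)^2}{8(1-p)}\le0.734\cdot\frac43<R,
$$

where the middle inequality is equivalent to $(3p-1)(p+5)\le0$. By (11),

$$
I_0\le\frac32\cdot\frac{u(1-u)^2}{1-u/3}\cdot p\big(1-\sqrt{p/3}\big)^2.
$$

The middle factor is at most $\frac4{27}\cdot\frac65<\frac3{16}$ for $u\le1/2$, and at most $\frac18\cdot\frac32=\frac3{16}$ for $u\ge1/2$. The last factor increases on $[0,1/3]$ to the value $4/27$. Hence $I_0\le1/24<0.043<4R\epsilon$, by Lemma B.1.

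Thus (P2) holds, contradicting Lemma C.3. ∎

### D. The Remaining Case

**Proof of Theorem III.1(iii).** Take $r(v)=v$, $R=\mathcal R_2$ and

$$
W(v)=\frac{R(1-v)^2}{v\,g(1)},
$$

which is convex and decreasing. At a node with $\rho<R$, (8) and $g(X)\ge Xg(1)$ give $\gamma\le W(\theta)\le W(z)$. So (P2) holds with $\psi=W$.

The function $Q(v)=g(1)v/g(v)$ is concave and non-decreasing, with $Q(1)=1$. At a node with $z>w$, we have $\rho>w/\theta=Q(X)/Q(x)$. By (6) and the concavity of $Q$,

$$
y\ge\Delta+(1-X)\frac{Q(X)-Q(x)}{Q(X)}\ge\Delta+\Delta\,\frac{1-Q(X)}{Q(X)}=\frac\Delta{Q(X)}.
$$

The right side of (7) equals $R(\rho-1)\Delta^2/Q(X)$. Since $Q(X)\le1$, this is at most $R(\rho-1)y^2<R(\rho-R)y^2$. So (P1) holds, contradicting Lemma C.3. ∎

## Appendix D. Proofs of the Optimality Results

Throughout this appendix, $h(v)=\tau_2v$ and $s(v)=v$. A *barrier* is an interior point of $D$ at which $\dot{\mathbf x}\le\mathbf 0$ and $\dot{\mathbf y}\ge\mathbf 0$.

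**Lemma D.1.** *In either model, suppose that $\mathbf x^*\gg\mathbf 0$, that a barrier exists, and that $\mathcal R_2\le R<1$. Then, after increasing $\tau_2$ if necessary, the system has subthreshold coexistence at level $R$.*

*Proof.* Increasing $\tau_2$ preserves $\mathbf x^*$ and the barrier $(\mathbf x^0,\mathbf y^0)$, so we may assume $\mathcal R_2=R$. Lemma A.1 gives $\mathcal R_1>1$.

Consider any trajectory that starts in $B_x$ and below the barrier in $\le_K$. These initial states include a non-empty open set. By (F1), $\mathbf y(t)\ge\mathbf y^0$ for all $t$. By Lemma A.2, $\liminf\mathbf x(t)\gg\mathbf 0$. The trajectory from the barrier itself converges by (F1), and these bounds show that its limit is a coexistence equilibrium. ∎

### A. The Graphs

For even $n$ and $0\le d<n$, let $\mathcal C(n,d)$ consist of a simple $d$-regular graph on $n$ *leaves*, together with a *hub* adjacent to all of them. This graph is connected, and $\mathcal C(n,0)$ is a star. In every construction both graphs have this form, with the same hub, and Virus 2 spreads on $\mathcal C(n,d)$.

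We only use states that are constant on the leaves, with subscripts $H$ for the hub and $L$ for the leaves. As before, $\sigma=1-x-y$. Such states form an invariant set, so $\mathbf x^*$ has two values $X_H$ and $X_L$. The number $\mathcal R_2$ is the PF eigenvalue of

$$
\tau_2\begin{bmatrix}0&n(1-X_H)\\1-X_L&d(1-X_L)\end{bmatrix},
$$

because a positive eigenvector of this matrix lifts to one of $\tau_2\mathbf S_{\mathbf x^*}\mathbf B$. Hence, whenever $U\ge\tau_2d(1-X_L)$ and $V\ge\tau_2^2n(1-X_H)$ with $U>0$,

$$
\mathcal R_2\le\Lambda(U,V)\triangleq\frac{U+\sqrt{U^2+4V}}2\le U+\frac VU.\tag{13}
$$

In model (1), the equilibrium equation at the hub gives

$$
n(1-X_H)\le r(1)/g(X_L).\tag{14}
$$

### B. Convex Recovery

**Lemma D.2.** *Let $\xi,c,x_L,y_L\in(0,1)$ with $\sigma_L=1-x_L-y_L>0$, and let $d\ge1$ be an integer. Suppose that*

$$
(1-\xi)g(1)>r(\xi),\qquad\sigma_L\,g(c)\le r(x_L),\qquad d\,g(x_L)\le y_L\,r(c).\tag{15}
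$$

*Let Virus 1 spread on $\mathcal C(n,0)$, and put $\tau_2=1/(\sigma_Ld)$. For large even $n$, we have $\mathbf x^*\gg\mathbf 0$, a barrier exists, and*

$$
\mathcal R_2\le\frac{1-\xi}{\sigma_L}+\frac{r(1)}{\sigma_L(1-\xi)\,d^2g(\xi)}.\tag{16}
$$

*Proof.* Choose $\xi'<1$ with $(1-\xi)g(\xi')\ge r(\xi)$. For large $n$, the single-virus vector field is non-negative at the point with hub value $\xi'$ and leaf value $\xi$. So $X_L\ge\xi$ by (F2), and (16) follows from (13) and (14).

For the barrier, use $(x_L,y_L)$ on the leaves. At the hub, set $x_H=c$ and $\sigma_H=d/(ny_L)$. This is an interior point for large $n$.

At a leaf, the inflow of Virus 1 is $\sigma_Lg(c)\le r(x_L)$, and that of Virus 2 is at least $\sigma_L\tau_2dy_L=y_L$. At the hub, the inflows are $d\,g(x_L)/y_L\le r(c)$ and $1/\sigma_L\ge y_H$. ∎

**Proof of Theorem III.3(i).** Choose $\eta\in(0,1/4)$ with $(1/2+\eta)/(2/3-\eta)<R$. The rates

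$$
g(v)=v,\qquad r(v)=v+d^{3/2}\,(v-1/2)_+^3
$$

satisfy (H2) and (H3). Take

$$
\xi=\tfrac12-\eta,\qquad c=\tfrac{1+\eta}2,\qquad x_L=\tfrac13,\qquad y_L=\eta.
$$

The first condition in (15) is immediate. The second holds because $\sigma_Lc=1/3-\eta/6-\eta^2/2$. The third holds for large $d$, since $r(c)\ge d^{3/2}\eta^3/8$.

As $r(1)=O(d^{3/2})$, the right side of (16) tends to $(1/2+\eta)/(2/3-\eta)<R$ when $d\to\infty$. Lemmas D.2 and D.1 complete the proof. ∎

**Proof of Proposition III.4.** Take

$$
\xi=\frac{0.5}k,\qquad c=\frac12,\qquad x_L=\frac{0.35}k,\qquad y_L=\frac{0.05}k,\qquad d=\lfloor1.45^k\rfloor.
$$

The three conditions in (15) hold for large $k$ because, respectively, $\ln2>e^{0.5}-1$, $\ln1.5<e^{0.35}-1$, and $1.45<1.5$. The right side of (16) is

$$
1-\frac{0.1}k+O(k^{-2})+O\big(k\,(2/1.45^2)^k\big).
$$

Since $1.45^2>2$, this is below $1$ for large $k$. Apply Lemmas D.2 and D.1. ∎

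### C. Linear Recovery

**Proof of Theorem III.3(ii).** Let $(\rho,\theta)$ be the maximizer in Lemma B.1, and put

$$
z=\rho\theta,\qquad p=1-z,\qquad J=\frac{z(1-\theta)^2}{4p^2}\le\frac14.
$$

For a large integer $m$, set

$$
c=\frac1{zm},\qquad\beta=\frac1{m(1-c)},\qquad n=2m^3.
$$

Virus 1 spreads on $\mathcal C(n,m-1)$ with

$$
r(v)=v,\qquad g(v)=\frac{2^{1/q}\beta c\,v}{(v^q+c^q)^{1/q}},
$$

where the positive integer $q$ will be chosen after $m$. The derivative $g'(v)=2^{1/q}\beta c^{q+1}(v^q+c^q)^{-1-1/q}$ is positive and decreasing, so (H2) and (H3) hold. Moreover,

$$
g_0\le g\le2^{1/q}g_0,\qquad\text{where } g_0(v)=\beta\min\{v,c\}.
$$

Every node has degree at least $m$, so the single-virus vector field is non-negative at $c\mathbf 1$. Thus $X_L\ge c$, and (14) gives

$$
n(1-X_H)\le\frac1{\beta c}\le zm^2.\tag{17}
$$

Consider the point with

$$
x_L=zc,\qquad y_L=2pc,\qquad x_H=\theta,\qquad\sigma_H=\frac{m(1-2c)}{\rho nc}.
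$$

We have $\sigma_L=1-c-pc$ and $\sigma_H=O(1/m)$. For large $m$, the point is interior and $c<\theta$.

With $g_0$ in place of $g$, the inflows of Virus 1 at a leaf and at the hub would be

$$
zc\,\frac{(1-c-pc)(1+pc)}{1-c}<x_L,\qquad\theta\,\frac{1-2c}{1-c}<x_H.
$$

Choose $q$ so large that both inequalities hold for $g$ as well.

For Virus 2, take

$$
\tau_2=\frac{\rho(1-\theta)}{2pm(1-2c)},\qquad
d=\left\lceil\frac1{\sigma_L\tau_2}-\frac{y_H}{y_L}\right\rceil.
$$

As $m\to\infty$,

$$
\tau_2d\to1-\rho J>0,\qquad\tau_2^2zm^2\to\rho^2J.
$$

In particular, $d$ has order $m$, so $0<d<n$ for large $m$. The inflow of Virus 2 at the hub is $\sigma_H\tau_2ny_L=1-\theta>y_H$. At a leaf it is $\sigma_L\tau_2(dy_L+y_H)\ge y_L$. So the point is a barrier.

By (13) and (17), $\limsup_{m\to\infty}\mathcal R_2\le\Lambda(1-\rho J,\rho^2J)$. This number is the positive root of $\lambda^2-(1-\rho J)\lambda-\rho^2J$. That root is $R_*$, because Lemma B.1 gives

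$$
R_*^2-(1-\rho J)R_*-\rho^2J=\tfrac14\Theta(\rho,\theta)-R_*(1-R_*)=0.
$$

Hence $\mathcal R_2<R$ for large $m$, and Lemma D.1 applies. ∎

### D. Aggregate Saturation

**Proof of Theorem III.5.** Let Virus 1 spread on $\mathcal C(n,0)$, and put

$$
\xi=1-\frac R4,\qquad\beta=\frac{\xi}{(1-\xi)\Gamma(\xi)},\qquad
\omega=\frac n{\Gamma(n)},\qquad d=\lfloor\omega^{2/3}\rfloor,\qquad\tau_2=\frac2d.
$$

As $n\to\infty$, we have $\omega\to\infty$ and $\omega\le n/\Gamma(1)$, so $d/n\to0$.

The single-virus vector field is non-negative at $\xi\mathbf 1$, so $X_L\ge\xi$. The hub equation and $\Gamma(n\xi)\ge\xi\Gamma(n)$ give $n(1-X_H)\le\omega/(\beta\xi)$. In (13) we may therefore take $U=R/2$ and $V=4\omega/(\beta\xi d^2)\to0$. Thus $\mathcal R_2<R$ for large $n$.

Fix $c\in(0,1)$ with $\beta\Gamma(c)\le1/2$, and consider the point

$$
x_L=y_L=\tfrac14,\qquad x_H=c,\qquad\sigma_H=2d/n.
$$

At a leaf, the inflow of Virus 1 is $\beta\Gamma(c)/2\le1/4$, and that of Virus 2 is at least $1/4$. At the hub, the inflow of Virus 1 is at most $2\beta d/\omega\to0$, and that of Virus 2 equals $1$. For large $n$ the point is therefore a barrier, and Lemma D.1 completes the proof. ∎
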